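\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\VCdim}{\operatorname{VCdim}}
\newcommand{\SSD}{\operatorname{SSD}}

\title{A Short Proof of the Learning and Communication Bounds\\
for Subsequence Containment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
DiCicco and Reichman proved that the classifiers which test a binary string of
length $n$ for a subsequence of length $k$ have VC dimension between $k/5$ and
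$k$ whenever $n\ge 6k/5$. We give a direct proof in a few lines: the strings
obtained from $1010\cdots10\,11\cdots1$ by deleting a single one from the
alternating part are shattered. The argument uses no outside result, and it
improves the lower bound to $\min\{\lfloor k/2\rfloor,\,n-k+1\}$ for all
$n\ge k$. The same strings reduce set disjointness to subsequence detection.
We also recover the deterministic communication bounds, in sharp form, without
using disjointness.
\end{abstract}

\section{Introduction}

A \emph{pattern} $y$ is a \emph{subsequence} of a \emph{text} $x$, written
$y\preceq x$, if deleting some letters of $x$ leaves $y$. DiCicco and
Reichman~\cite{DR} asked how many labelled texts are needed to learn an unknown
pattern, and how many bits two players must exchange to decide whether
$y\preceq x$. Their main learning theorem says that binary patterns of length
$k$ have VC dimension $\Theta(k)$ on texts of length $n\ge 6k/5$. By
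comparison, patterns that must occur contiguously have VC dimension only
$O(\log n)$~\cite{GGRS}.

The proof in~\cite{DR} is elementary, but it has four stages. It reduces
disjointness of fixed-size sets to subsequence detection, with one block code
for texts and another for patterns. It shows that injective reductions
transfer lower bounds on VC dimension. It bounds the VC dimension of
fixed-size disjointness with the help of dummy elements. Finally, it pads the
texts and rescales the parameters.

We replace this chain by one explicit shattered set. Two choices make this
possible. First, texts and patterns come from the \emph{same} string by the
\emph{same} operation, deleting ones, so containment just means that more ones
have been deleted. Second, a pattern regains its lost length in a final run of
ones, so sets of all sizes give patterns of length exactly $k$. Fixed-size
sets, dummy elements and rescaling are then unnecessary. The complete proof is
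in Sections~\ref{sec:lemma} and~\ref{sec:main}. Section~\ref{sec:cc} treats the
three communication theorems of~\cite{DR}.

\subsection{Definitions}

We write $[d]=\{1,\dots,d\}$ and take logarithms to base $2$. Strings are
binary unless an alphabet is named. As in~\cite{DR}, a pattern is never longer
than the text.

\subsubsection{Learning complexity}

\begin{definition}[Classifiers]
The class $\HH^n_k$ consists of the functions $x\mapsto[y\preceq x]$ on
$\{0,1\}^n$, for $y\in\{0,1\}^k$. The class $\GG^n_k$ consists of the functions
$y\mapsto[y\preceq x]$ on $\{0,1\}^k$, for $x\in\{0,1\}^n$. Allowing all
patterns of length at most $n$ gives $\HH^n_*$ and $\GG^n_*$.
\end{definition}

\begin{definition}[VC dimension]
A class $\HH$ of Boolean functions \emph{shatters} $x_1,\dots,x_d$ if, for each
$S\subseteq[d]$, some $h\in\HH$ has $h(x_i)=1$ exactly for $i\in S$. (Such
points are necessarily distinct.) The largest possible $d$ is $\VCdim(\HH)$.
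\end{definition}

\subsubsection{Communication complexity}

\begin{definition}[Subsequence detection]
In $\SSD^n_k$, the positions of a text $x$ of length $n$ and a pattern $y$ of
length $k$ are divided between Alice and Bob, who must decide whether
$y\preceq x$. In the \emph{natural bi-partition}, Alice has $x$ and Bob has
$y$. The problem $\SSD^n$ allows every pattern of length at most $n$.
\end{definition}

We use $D$ for deterministic communication complexity, and $R$ for public-coin
communication complexity with error $1/3$. The last bit of a protocol is its
answer. The next two standard facts are needed only in Section~\ref{sec:cc}.

\begin{fact}[Fooling sets, see~\cite{KN}]\label{fact:fool}
Suppose that $f(a_i,b_i)=c$ for all $i\in[N]$, and that for all $i\ne j$ at
least one of $f(a_i,b_j)$ and $f(a_j,b_i)$ differs from $c$. Then
$D(f)\ge\log N$.
\end{fact}

\begin{fact}[\cite{KS,Raz}]\label{fact:disj}
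Deciding whether Alice's set $A\subseteq[d]$ and Bob's set $B\subseteq[d]$ are
disjoint has randomized communication complexity $\Omega(d)$.
\end{fact}

\subsection{Summary of results}

Our main result contains Theorem~6 of~\cite{DR}.

\begin{theorem}\label{th:vc}
For all $n\ge k\ge0$,
\begin{enumerate}
\item $\lfloor n/2\rfloor\le\VCdim(\HH^n_*)\le n$.
\item $\min\{\lfloor k/2\rfloor,\,n-k+1\}\le\VCdim(\HH^n_k)\le k$.
\end{enumerate}
Moreover, $\VCdim(\HH^n_*)\ge n/3$, and $\VCdim(\HH^n_k)\ge k/5$ whenever
$n\ge6k/5$.
\end{theorem}

\begin{proof}[Proof Idea]
Start from $(10)^d$. Delete the $i$th one to get the $i$th text, and delete the
ones indexed by $S$ to get the pattern for $S$. Append ones until the lengths
are right.
\end{proof}

The same strings give the randomized communication bounds.

\begin{theorem}\label{th:rand}
For $n\ge k\ge1$, under the natural bi-partition,
\begin{enumerate}
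\item $R(\SSD^n)=\Theta(n)$.
\item $R(\SSD^n_k)=\Omega(\min\{k,n-k\})$. Hence $R(\SSD^n_k)=\Theta(k)$ when
$n-k=\Omega(k)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Idea]
Alice deletes the ones inside her set, and Bob deletes the ones outside his.
\end{proof}

Theorem~5 of~\cite{DR} states the bound $\Theta(k)$ for all $n\ge k$.
Remark~\ref{rem:range} shows that the condition $n-k=\Omega(k)$ is necessary.
Lastly, we turn to deterministic protocols.

\begin{theorem}\label{th:det}
Over an alphabet of size $q\ge2$, with absolute implied constants:
\begin{enumerate}
\item For $n\ge k\ge0$ and the natural bi-partition,
$D(\SSD^n_k)=k\log q+O(1)$ and $D(\SSD^n)=n\log q+O(1)$.
\item For $n\ge k\ge2$ and the worst bi-partition,
$D(\SSD^n_k)=\Theta(k\log(qn/k))$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Idea]
Both lower bounds come from fooling sets. For the second, the players
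interleave their strings so that every disagreement creates extra runs.
\end{proof}

Part~1 is Theorem~3 of~\cite{DR}, where the additive constant is suppressed.
Part~2 gives the bound $\Theta(k\log n)$ of their Theorem~4 when $q\le n$ and
$2\le k\le n^{1-\varepsilon}$ for fixed $\varepsilon>0$, and it closes the
$O(k\log k)$ gap noted in their proof. Some restriction on $k$ is needed for
that bound: binary inputs need only $O(1)$ bits when $k=1$, and $O(n)$ bits
when $k=n$.

\subsection{Related work}

\subsubsection{Subsequence detection}
The closest work is~\cite{DR}. From its Proposition~3 and Theorem~5 we keep
two ideas: giving the text and the pattern equally many zeros, and padding the
text with ones. Earlier, Bringmann and Chaudhury~\cite[Claim~6]{BC} stored a
vector in a text as run lengths between separators, and read one coordinate
with a pattern that uses every separator. Our strings are essentially the
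binary case of their encoding. In their argument the text holds the set and
the pattern holds an index, which suits one-way communication and the class
$\GG^n_k$. Theorem~\ref{th:vc} needs the opposite arrangement.

\subsubsection{The subword order}
Every finite partial order embeds in the subsequence order on binary strings;
see Kuske~\cite{Kus}, and Kuske and Zetzsche~\cite{KZ}, who obtain an extension
by embedding the Boolean cube. Lemma~\ref{lem:main} below is an embedding of
this kind, and we regard the observation behind it as folklore. Our
contribution is the short route from it to the theorems of~\cite{DR}.

\subsubsection{Shuffle ideals}
The texts containing a given pattern form a \emph{shuffle ideal}. Angluin,
Aspnes, Eisenstat and Kontorovich~\cite{AAEK} studied the computational cost of
learning these sets. Running time plays no role here.

\section{VC dimension}

For $S\subseteq[d]$, let $w_S$ be the string $(10)^d$ with its $i$th one
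deleted for every $i\in S$. It has $d$ zeros and length $2d-|S|$.

\begin{lemma}\label{lem:main}
For $S,T\subseteq[d]$ and $p,r\ge0$, we have $w_S1^p\preceq w_T1^r$ if and only
if $T\subseteq S$ and $p\le r$.
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:main}}\label{sec:lemma}

\begin{proof}
Write $w_T1^r=1^{u_1}0\,1^{u_2}0\cdots1^{u_d}0\,1^r$, where $u_i=0$ for
$i\in T$ and $u_i=1$ otherwise. Its subsequences with $d$ zeros are exactly the
strings obtained by deleting only ones, that is, by lowering exponents. This
can produce $w_S1^p$ precisely when $T\subseteq S$ and $p\le r$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:vc}}\label{sec:main}

\begin{proof}
Shattering $d$ texts takes $2^d$ patterns. There are $2^k$ patterns of length
$k$, and fewer than $2^{n+1}$ of length at most $n$. This gives the upper
bounds.

For the lower bound in part~2, put $d=\min\{\lfloor k/2\rfloor,\,n-k+1\}$ and
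\[
x_i=w_{\{i\}}\,1^{\,n-2d+1}\quad(i\in[d]),
\qquad
y_S=w_S\,1^{\,k-2d+|S|}\quad(S\subseteq[d]).
\]
These strings have lengths $n$ and $k$. Since $|S|\le n-k+1$, the second
exponent is at most the first. By Lemma~\ref{lem:main}, $y_S\preceq x_i$ if and
only if $i\in S$, so $x_1,\dots,x_d$ are shattered. For part~1, put
$d=\lfloor n/2\rfloor$ and use $w_S$ in place of $y_S$.

The last sentence of the theorem follows because $\lfloor m/2\rfloor\ge m/3$
for every nonnegative integer $m\ne1$, and $n\ge6k/5$ means $n-k\ge k/5$. In
the remaining cases ($n=1$ in part~1 and $k=1$ in part~2), the patterns $0$ and
$1$ shatter the single text $0^n$.
\end{proof}

\begin{example}
For $k=6$ and $n=8$ we have $d=3$, and the shattered texts are
\[
x_1=01010\,111,\qquad x_2=10010\,111,\qquad x_3=10100\,111.
\]
The pattern $y_S$ is $101010$ with the ones indexed by $S$ moved to the end.
\begin{center}
\small
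\begin{tabular}{|c|c|c|c|c|c|c|c|c|}
\hline
$S$&$\emptyset$&$\{1\}$&$\{2\}$&$\{3\}$&$\{1,2\}$&$\{1,3\}$&$\{2,3\}$&$\{1,2,3\}$\\
\hline
$y_S$&101010&010101&100101&101001&001011&010011&100011&000111\\
\hline
\end{tabular}
\end{center}
\end{example}

\begin{remark}
Two refinements from~\cite{DR} carry over. When $i\in S$, we obtain $y_S$ from
$x_i$ by deleting a suffix and some pairwise non-adjacent letters. The lower
bounds therefore persist if an occurrence may skip at most one letter at a
time. Also, if texts of all lengths are allowed, the same shattered set and the
same count place the VC dimension between $\lfloor k/2\rfloor$ and $k$.
\end{remark}

\subsection{Supersequence classifiers}

Reading Lemma~\ref{lem:main} from the other side gives the dual bounds.

\begin{cor}
The lower bounds of Theorem~\ref{th:vc} also hold for $\GG^n_*$ and $\GG^n_k$.
\end{cor}

\begin{proof}
Choose $d$ as before. The text $w_T1^{n-2d+|T|}$ contains
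$y_{[d]\setminus\{i\}}$ if and only if $i\notin T$; the condition on exponents
holds because $d-1\le n-k$. Thus these $d$ patterns are shattered. For
$\GG^n_*$, take $d=\lfloor n/2\rfloor$ and the patterns
$w_{[d]\setminus\{i\}}$. In the cases of length one, the texts $0^n$ and $1^n$
shatter the pattern $0$.
\end{proof}

\section{Communication complexity}\label{sec:cc}

\subsection{Randomized protocols for the natural bi-partition}

Like~\cite{DR}, we take the hardness of disjointness as known. We need only its
ordinary form, with no promise on the sizes of the sets.

\begin{proof}[Proof of Theorem~\ref{th:rand}]
For the upper bounds, Bob sends $y$. For the lower bound in part~2, put
$d=\min\{\lfloor k/2\rfloor,\,n-k\}$. Given $A,B\subseteq[d]$, let
$S=[d]\setminus B$. Alice forms the text $w_A1^{n-2d+|A|}$ and Bob forms the
pattern $w_S1^{k-2d+|S|}$. Since $|S|\le n-k$, Lemma~\ref{lem:main} says that
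containment holds exactly when $A\subseteq S$, that is, when
$A\cap B=\emptyset$. Fact~\ref{fact:disj} gives the bound $\Omega(d)$. For
part~1, put $d=\lfloor n/2\rfloor$ and let Bob use $w_S$. The cases of length
one are immediate, as the functions are not constant.
\end{proof}

\begin{remark}\label{rem:range}
Alice's text has at most $\binom nk$ subsequences of length $k$. Bob can send
$\lceil\log\binom nk\rceil+2$ public random parities of $y$, and Alice accepts
if one of those subsequences has the same parities. By a union bound, this
standard fingerprinting protocol errs with probability at most $1/4$. Its cost
is $o(k)$ when $n-k=o(k)$. So Theorem~\ref{th:rand} covers the whole range in
which $R(\SSD^n_k)=\Theta(k)$ is true.
\end{remark}

\subsection{Deterministic protocols for the natural bi-partition}

This case already has a short proof in~\cite{DR}. We include it for
completeness, using their strings.

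\begin{proof}[Proof of Theorem~\ref{th:det}, part 1]
Read strings as numerals in base $q$. Deleting a digit never increases the
value, so $t\preceq0^{n-k}s$ implies $t\le s$. Hence the $q^k$ pairs
$(0^{n-k}s,s)$ with $|s|=k$ satisfy Fact~\ref{fact:fool}, and
$D(\SSD^n_k)\ge k\log q$. Taking $k=n$ gives $D(\SSD^n)\ge n\log q$.
Conversely, Bob can name his pattern among $q^k$ possibilities, or among fewer
than $2q^n$ for $\SSD^n$, and Alice announces the answer.
\end{proof}

\subsection{Deterministic protocols for arbitrary bi-partitions}

Here~\cite{DR} relies on the deterministic lower bound for disjointness of
small sets. A fooling set is enough. A \emph{run} is a maximal block of equal
letters.

\begin{proof}[Proof of Theorem~\ref{th:det}, part 2]
Let $C$ be the complexity under the worst bi-partition. By part~1,
$C\ge k\log q\ge k$. This is the required lower bound if $n<6k$, so suppose
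$n\ge6k$ and put $m=\lfloor n/3\rfloor\ge n/6$.

Let $a$ and $b$ range over the $\binom{m-1}{k-1}$ binary strings of length $m$
that begin with $1$ and have exactly $k$ runs. Take the pattern $y=0101\cdots$
of length $k$ and the text
\[
x=a_1b_1a_1\;a_2b_2a_2\cdots a_mb_ma_m\;(a_m)^{n-3m}.
\]
Bob holds the positions of the $b_i$, and Alice holds all the others. As $x$
begins with $1$, it contains $y$ exactly when it has more than $k$ runs. It has
$k+2\,|\{i:a_i\ne b_i\}|$ runs, so $y\preceq x$ if and only if $a\ne b$.
Fact~\ref{fact:fool}, applied to the inputs with $a=b$, gives
\[
C\ge\log\binom{m-1}{k-1}\ge(k-1)\log\frac{m-1}{k-1}\ge\frac k2\log\frac n{6k}.
\]
Therefore $k\log(qn/k)=k\log q+k\log\frac n{6k}+k\log6\le6C$.

For the upper bound, we run the greedy protocol of~\cite{DR} in windows of
length $\ell=\lceil n/k\rceil$. The players first exchange their letters of
$y$, using $k\lceil\log q\rceil$ bits. In each round, the window consists of
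the next $\ell$ unread positions of $x$, or all of them if fewer remain. Each
player names their first position in the window that carries the next unmatched
letter of $y$, or reports that there is none. This takes
$2\lceil\log(\ell+1)\rceil$ bits in total. If a position is named, they match
the earliest one and continue just after it. Otherwise they skip the window.
They stop when $x$ or $y$ is exhausted, and accept if all of $y$ is matched.
This is correct, because by induction the $j$th greedy match is no later than
the $j$th position of any occurrence of $y$. There are at most $k$ matches and
at most $k$ skips, so the cost is $O(k\log(qn/k))$.
\end{proof}

\section{Future directions}

For long texts, Theorem~\ref{th:vc} determines $\VCdim(\HH^n_k)$ up to a factor
of about two, and it would be interesting to find the right constant. When
$n-k=o(k)$, our lower bounds on the VC dimension and on randomized
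communication are both of order $n-k$. We have not determined the true order of
either quantity in that range.

\end{document}
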